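\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[font=small]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\pval}{p_{\mathrm{val}}}

\title{A short validity proof for permutation-augmented regressions via fewest-upset rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordinary permutation test is valid because the rank of the observed data is uniform. The permutation-augmented linear model regression test (PALMRT) of Guan compares permutations two at a time, and its comparisons need not be consistent with any ranking. Guan showed that its type I error at nominal level $\alpha$ is nevertheless below $2\alpha$. Existing proofs construct a p-value for every sampled permutation and use a double count to bound how many of these can be small. We prove the full theorem without the additional p-values and without the count. Rank the permutations so that as few comparisons as possible are contradicted. The rank of the observed data is uniform by symmetry. The PALMRT p-value exceeds half of the normalized rank, since otherwise moving the observed data to first place would improve the ranking.
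\end{abstract}

\section{Introduction}

We study tests of $H_0:\beta=0$ in the linear model
\begin{equation}
\label{eq:model}
y=x\beta+Z\theta+\varepsilon,
\end{equation}
where $x\in\real^n$ is the feature of interest and $Z\in\real^{n\times p}$ holds the covariates. The design is fixed; a random design independent of $\varepsilon$ is covered by conditioning on it. Only one property of the noise is needed.

\begin{assumption}
\label{ass:noise}
The law of $\varepsilon\in\real^n$ is invariant under permutations of its coordinates.
\end{assumption}

Because $\theta$ is unknown, classical procedures such as that of \citet{freedman1983} are only approximately valid in this setting. \citet{lei2021} and \citet{wen2022} obtained finite-sample validity from specially structured sets of permutations. \citet{guan2023} introduced PALMRT, which uses $B$ uniformly random permutations. The main theorem of that paper (Theorem~3.3 there) gives $\bP_{H_0}[\pval\le\alpha]<2\alpha$ for PALMRT and for a general family of paired tests.

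Guan's proof first shows that the observed data and the $B$ permuted copies play symmetric roles. It then adapts the tournament argument for the jackknife+ \citep{barber2021}, which goes back to \citet{landau1953}. In its shortest form, that argument runs as follows. Give each of the $B+1$ copies the p-value it would have had as the observed one, and let $S$ be the set of copies with p-value at most $\alpha$. Summing the comparisons within $S$, once by pairs and once by rows, gives $|S|(|S|+1)/2\le\alpha(B+1)|S|$. Hence $|S|<2\alpha(B+1)$. Finally, the $B+1$ p-values are exchangeable, so the rejection probability is $\mathbb{E}|S|/(B+1)$.

This is the simplest earlier proof we know, and later work keeps the count. It is used for robust versions of PALMRT by \citet{hilbert2025}, for permutation subgroups by \citet{li2026}, and for prediction sets by \citet{angelopoulos2024} and \citet{bhattacharyya2026}. \citet{gasparin2026} explains the factor $2$ of the jackknife+ by a convex ordering, which is itself derived from the count.

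In this note we bound the observed p-value directly by a uniformly distributed rank; Table~\ref{tab:summary} compares the two routes. The ranking we use is that of \citet{slater1961}, known in graph theory as a median order. The observation that drives our proof is a case of its standard \emph{feedback property}; see \citet{havet2000}. The symmetry step is Guan's, and a similar device is used for ordinary random permutation tests \citep{hemerik2018}. Our contribution is to combine these ingredients so that the count is no longer needed. We are not aware of an earlier validity proof based on median orders. No cited result is used in the proof.

\begin{table}[ht]
\caption{The two arguments, after the symmetry step that they share.}
\label{tab:summary}
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
 & Counting proof & Ranking proof\\\hline
P-values involved & all $B+1$ & the observed one\\\hline
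Auxiliary object & a set $S$ for each $\alpha$ & one ranking for all $\alpha$\\\hline
Origin of the factor $2$ & double count, inequality in $|S|$ & one move to first place\\\hline
Final step & $\bP[0\in S]=\mathbb{E}|S|/(B+1)$ & a rank is uniform\\\hline
\end{tabular}
\end{table}

\section{Paired tests and fewest-upset rankings}

\subsection{Construction of the test and the ranking}
\label{sec:construction}

For a permutation $\pi$ of $\{1,\ldots,n\}$ and a vector or matrix $v$, let $v_\pi$ have $i$th row $v_{\pi(i)}$, so that $(v_\pi)_\sigma=v_{\pi\circ\sigma}$. Let $\pi_0$ be the identity, and let $\pi_1,\ldots,\pi_B$ be i.i.d.\ uniform permutations, independent of $\varepsilon$.

Under $H_0$, a paired test is described by a real-valued measurable function $T(\pi,\pi';\varepsilon)$. It may also depend on $(x,Z)$, which we omit from the notation. For $k,l\in\{0,\ldots,B\}$, put $T_{kl}=T(\pi_k,\pi_l;\varepsilon)$, and say that $k$ \emph{beats} $l$ if $T_{kl}>T_{lk}$. The p-value of \citet{guan2023} is
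\begin{equation}
\label{eq:pval}
\pval=\frac{1+\sum_{b=1}^B\omega_b}{B+1},
\qquad
\omega_b=
\begin{cases}
1 & \text{if $b$ beats $0$},\\
0 & \text{if $0$ beats $b$},\\
1/2 & \text{otherwise}.
\end{cases}
\end{equation}

A \emph{ranking} is a list of the indices $0,\ldots,B$ in some order. An \emph{upset} is a pair of indices in which the one listed later beats the one listed earlier. The proof uses a single construction:
\begin{quote}
Given the matrix $(T_{kl})$, draw a ranking uniformly from those with the fewest upsets. Let $R\in\{1,\ldots,B+1\}$ be the position of index $0$.
\end{quote}
This ranking serves only in the analysis and is never computed.

\subsection{An example contrasting ordinary and paired tests}

\begin{example}
\label{ex:cycle}
In an ordinary permutation test, $T_{kl}=t_k$ is a score of $\pi_k$ alone. If the scores are distinct, their decreasing order is the only ranking without upsets, and $\pval=R/(B+1)$.

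Paired comparisons may form cycles. Take $B=2$, and suppose that $0$ beats $1$, $1$ beats $2$, and $2$ beats $0$. Then $\pval=2/3$. The best rankings are $(0,1,2)$, $(2,0,1)$ and $(1,2,0)$, with one upset each. In the last of these, $R/(B+1)=1>\pval$, because index $0$ beats half of the indices ahead of it. We will see that it can never do better than break even against them.
\end{example}

\section{Type I error control}

Guan's theorem applies to every statistic with the following transferability property.

\begin{condition}
\label{cond:transfer}
For all permutations $\pi,\pi',\sigma$ and all $e\in\real^n$,
\[
T(\pi,\pi';e_\sigma)=T(\pi\circ\sigma^{-1},\pi'\circ\sigma^{-1};e).
\]
\end{condition}

\begin{theorem}[\citealp{guan2023}]
\label{thm:main}
Under $H_0$, Assumption~\ref{ass:noise} and Condition~\ref{cond:transfer}, the p-value \eqref{eq:pval} satisfies
\[
\bP[\pval\le\alpha]<2\alpha\qquad\text{for every }\alpha>0.
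\]
The probability is over both $\varepsilon$ and $\pi_1,\ldots,\pi_B$.
\end{theorem}

\begin{remark}
For PALMRT, $T(\pi,\pi';e)$ is the residual sum of squares from regressing $e$ on $(x_{\pi'},Z_{\pi'},Z_\pi)$. Reordering the rows of the response and of all regressors by $\sigma^{-1}$ preserves this quantity, which is Condition~\ref{cond:transfer}. The regressions defining $T_{0b}$ and $T_{b0}$ both include $Z$. Under $H_0$ they can therefore be computed from $y=Z\theta+\varepsilon$ in place of $\varepsilon$.
\end{remark}

The idea of the proof is that $R/(B+1)$ is an exact rank p-value, and that $\pval$ always exceeds half of it. The next section gives the details.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\paragraph{The p-value exceeds half the normalized rank.}
Move index $0$ to first place in the chosen ranking. This affects only the pairs $\{0,b\}$ in which $b$ is one of the $R-1$ indices ahead of $0$. It creates an upset when $\omega_b=1$ and removes one when $\omega_b=0$. The number of upsets was minimal, so these $R-1$ values of $\omega_b$ include at least as many ones as zeros. The rest equal $1/2$. Hence
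\begin{equation}
\label{eq:key}
(B+1)\,\pval\;\ge\;1+\frac{R-1}{2}\;>\;\frac R2 .
\end{equation}

\paragraph{The rank is uniform.}
Let $\sigma$ be a uniform permutation independent of everything else. By Assumption~\ref{ass:noise} and then Condition~\ref{cond:transfer},
\[
(T_{kl})_{k,l}\;\overset{d}{=}\;
\bigl(T(\pi_k,\pi_l;\varepsilon_{\sigma^{-1}})\bigr)_{k,l}
\;=\;\bigl(T(\pi_k\circ\sigma,\pi_l\circ\sigma;\varepsilon)\bigr)_{k,l}.
\]
Given $\varepsilon$ and $\pi_0\circ\sigma=\sigma$, the permutations $\pi_1\circ\sigma,\ldots,\pi_B\circ\sigma$ are i.i.d.\ uniform, so all $B+1$ are i.i.d.\ uniform given $\varepsilon$. The law of the matrix is therefore unchanged by any relabeling of the indices $0,\ldots,B$. Relabeling the matrix relabels its fewest-upset rankings in the same way, and we draw uniformly among them. Thus all $(B+1)!$ rankings are equally likely, and $R$ is uniform on $\{1,\ldots,B+1\}$.

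\medskip
\noindent
For any $t>0$, fewer than $t$ positive integers are smaller than $t$. So \eqref{eq:key} gives
\[
\bP[\pval\le\alpha]\;\le\;\bP[R<2\alpha(B+1)]\;<\;2\alpha .
\tag*{$\square$}
\]

\section{Discussions}

The counting proof is also short when compressed, so the simplification lies mainly in what has to be defined and tracked. The ranking proof is the usual rank argument for a permutation test, with the identity $\pval=R/(B+1)$ replaced by \eqref{eq:key}. The ranking exists because there are finitely many candidates, and its optimality is tested against just one competitor. The level $\alpha$ enters only in the last line.

Nothing is lost in the tail bound. The first inequality in \eqref{eq:key}, which is attained in Example~\ref{ex:cycle}, gives
\[
\bP[\pval\le\alpha]\le\frac{\max\{0,\lfloor 2\alpha(B+1)\rfloor-1\}}{B+1}.
\]
This is also what the count yields when its final rounding up is avoided. The count remains useful for other purposes: the convex ordering of \citet{gasparin2026}, which is not part of Theorem~\ref{thm:main}, does not follow from \eqref{eq:key} alone.

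The ranking also shows where the factor $2$ is spent. Let $D$ be the sum of $1-\omega_b$ over the indices $b$ ahead of $0$. This is the number of upsets won by the observed data, with ties against those indices counted as one half. Then $(B+1)\pval\ge R-D$, and the uniformity of $R$ gives, for every $\delta\ge0$,
\[
\bP[\pval\le\alpha]\le\alpha+\delta+\bP[D>\delta(B+1)].
\]
The type I error can thus be much larger than $\alpha$ only if the comparisons are far from a strict ordering. The factor $2$ covers the worst case, $D=(R-1)/2$.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
Angelopoulos, A.~N., R.~F. Barber, and S.~Bates (2024).
Theoretical foundations of conformal prediction. arXiv:2411.11824.

\bibitem[Barber et~al.(2021)]{barber2021}
Barber, R.~F., E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani (2021).
Predictive inference with the jackknife+.
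\emph{Annals of Statistics} 49, 486--507.

\bibitem[Bhattacharyya et~al.(2026)]{bhattacharyya2026}
Bhattacharyya, A., B.~Zhang, and R.~F. Barber (2026).
Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.

\bibitem[Freedman and Lane(1983)]{freedman1983}
Freedman, D. and D.~Lane (1983).
A nonstochastic interpretation of reported significance levels.
\emph{Journal of Business \& Economic Statistics} 1, 292--298.

\bibitem[Gasparin(2026)]{gasparin2026}
Gasparin, M. (2026).
Jackknife+: new insights, extensions and merging. arXiv:2612.13491.

\bibitem[Guan(2023)]{guan2023}
Guan, L. (2023).
A conformal test of linear models via permutation-augmented regressions. arXiv:2309.05482.

\bibitem[Havet and Thomass\'e(2000)]{havet2000}
Havet, F. and S.~Thomass\'e (2000).
Median orders of tournaments: a tool for the second neighborhood problem and Sumner's conjecture.
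\emph{Journal of Graph Theory} 35, 244--256.

\bibitem[Hemerik and Goeman(2018)]{hemerik2018}
Hemerik, J. and J.~Goeman (2018).
Exact testing with random permutations.
\emph{TEST} 27, 811--825.

\bibitem[Hilbert et~al.(2025)]{hilbert2025}
Hilbert, T., S.~MacEachern, and Y.~Zhang (2025).
Robust distribution-free tests for the linear model. arXiv:2501.00583.

\bibitem[Landau(1953)]{landau1953}
Landau, H.~G. (1953).
On dominance relations and the structure of animal societies: III. The condition for a score structure.
\emph{Bulletin of Mathematical Biophysics} 15, 143--148.

\bibitem[Lei and Bickel(2021)]{lei2021}
Lei, L. and P.~J. Bickel (2021).
An assumption-free exact test for fixed-design linear models with exchangeable errors.
\emph{Biometrika} 108, 397--412.

\bibitem[Li et~al.(2026)]{li2026}
Li, Z., H.~Zhou, and Z.~Zhang (2026).
Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

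\bibitem[Slater(1961)]{slater1961}
Slater, P. (1961).
Inconsistencies in a schedule of paired comparisons.
\emph{Biometrika} 48, 303--312.

\bibitem[Wen et~al.(2022)]{wen2022}
Wen, K., T.~Wang, and Y.~Wang (2022).
Residual permutation test for regression coefficient testing. arXiv:2211.16182.

\end{thebibliography}

\end{document}
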